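# Objective Perturbation for Nonconvex Sparse Classification: Constraints Are Private, Penalties Are Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Objective perturbation adds one random linear term to a regularized empirical risk and releases the minimizer. Its standard privacy theory requires a convex regularizer. We study nonconvex sparse regularizers and find that the constrained and penalized forms behave in opposite ways. Over every compact or closed star-shaped constraint set, including $L_q$ balls and the set of $s$-sparse vectors, the unmodified mechanism satisfies $\epsilon$-differential privacy. With an $L_q$ penalty, $0\le q<1$, it satisfies it for no $\epsilon$, whatever the noise level, although a slight randomization of the tuning parameter restores privacy. Under a nonconvex constraint, noise and ridge of order $\sqrt n$ suffice, compared with order $1$ in the convex case. We prove that the exponent $1/2$ cannot be lowered, even for best subset logistic regression. An $(\epsilon,\delta)$ version depends on the dimension only through the Gaussian width of the constraint set.

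**Keywords:** Differential privacy; Classification; Objective perturbation; Nonconvex; Sparse

## 1. Introduction

Sparse classifiers are often trained on personal records, and both the selected variables and their coefficients can reveal those records. Differential privacy [1] limits this leakage.

**Definition.** Two data sets of size $n$ are neighbors if they differ in one record. A random output $\hat w_D$ is $(\epsilon,\delta)$-differentially private (DP) if
$$\Pr(\hat w_D\in E)\le e^{\epsilon}\Pr(\hat w_{D'}\in E)+\delta$$
for all neighbors $D,D'$ and all Borel sets $E$. When $\delta=0$ it is $\epsilon$-DP.

We consider binary classification with features $x_i\in\mathbf R^p$ and labels $y_i\in\{-1,1\}$, and identify a record with $z_i=y_ix_i$. Objective perturbation draws a noise vector $b$ and releases
$$\hat w_D=\arg\min_w\ \sum_{i=1}^n\phi(z_i^Tw)+\frac{\Lambda}{2}\|w\|^2+P(w)-b^Tw. \tag{1}$$
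Here $\phi$ is the loss, $\Lambda>0$ is the ridge coefficient, and $\|\cdot\|$ is the Euclidean norm. The regularizer $P$ may be a *penalty*, such as $\lambda\|w\|_q^q$. It may also be a *constraint* $\iota_C$, equal to $0$ on a closed set $C$ and to $\infty$ elsewhere. The loss in (1) is a sum, so a fixed tuning parameter for the averaged loss corresponds to $\lambda$ proportional to $n$.

Chaudhuri et al. [2] analyzed this mechanism for smooth convex regularizers. Kifer et al. [3] extended it to nonsmooth convex regularizers and convex constraints. In both works, a ridge and a noise scale independent of $n$ suffice. Talwar et al. [4] bounded the error by the Gaussian width of a convex constraint set. Redberg et al. [5] corrected and sharpened the analysis of Gaussian noise. More recently, Cortild and Cartis [6] replaced the linear noise by a random quadratic, and Watkins and Arora [7] treated finitely many gradient steps on a smooth, strongly convex perturbed objective.

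Work on nonconvex problems has changed the mechanism. Neel et al. [8] handled discrete domains by mapping the parameter to a sphere before perturbing, with noise that depends on the separation between feasible points. Roy and Tewari [9] selected subsets with the exponential mechanism [10].

Wang and Zhang [11] treated $L_1$ and $L_{1/2}$ logistic regression. Sparse algorithms are unstable [12], so they placed the linear noise in the stable step of ADMM. Their privacy bound treats the noise as fresh at each iteration and grows with the number of iterations. Their pseudocode, however, draws the noise once, before the loop. Read that way, the algorithm is ordinary ADMM for a linearly perturbed problem, namely (1) without the ridge. This raises a question: **can a single linear perturbation protect the solution of a nonconvex sparse problem?**

In this paper, we show that the answer depends on how sparsity is imposed.

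- Nonconvex constraints are private, with no assumption of smoothness, discreteness or good conditioning (Theorems 2 and 3).
- The usual nonconvex penalties are not private unless the ridge makes them convex (Theorem 5). For $L_{1/2}$, allowing a small $\delta$ does not help (Theorem 7). Randomizing the tuning parameter repairs this (Theorem 2).
- Under a nonconvex constraint, the noise or the ridge must grow with $n$. The exponent in our bound is optimal even for best subset selection (Theorem 8).

To our knowledge, Theorem 2 is the first privacy guarantee for (1) over general nonconvex sets. All our results concern the global minimizer. They do not cover a local solver such as ADMM.

## 2. Objective Perturbation Framework for Nonconvex Regularizers

In this section, we prove a comparison lemma for perturbed minimizers and derive the privacy bounds from it. We then show that fixed nonconvex penalties admit no such bound.

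### 2.1. A comparison lemma

**Assumption 1.** Every record satisfies $\|z_i\|\le1$.

**Assumption 2.** The loss is twice differentiable, with $|\phi'|\le c_1$ and $0\le\phi''\le c_2$.

**Assumption 3.** The regularizer $P:\mathbf R^p\to[0,\infty]$ is lower semicontinuous and finite somewhere, and one of the following holds.

(a) $P=\infty$ outside the ball $\|w\|\le R$.

(b) $P(tw)\le P(w)$ for all $w$ and $0\le t\le1$. In this case we set $R=c_1n/\Lambda$.

**Remark 1.** The logistic loss $\phi(t)=\log(1+e^{-t})$ has $c_1=1$ and $c_2=1/4$. Case (b) includes the $L_q$, SCAD and MCP penalties, the $L_q$ balls, and the sets of sparse vectors and low-rank matrices.

Call $G:\mathbf R^p\to(-\infty,\infty]$ *admissible* if it is lower semicontinuous, finite somewhere, and $G(w)/\|w\|\to\infty$ as $\|w\|\to\infty$. Then $G(w)-b^Tw$ has a minimizer for every $b$. Each minimizer is a subgradient at $b$ of the conjugate $G^*$, which is finite and convex and hence differentiable almost everywhere. So the minimizer is unique for almost every $b$, and we denote it by $w_G(b)$.

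**Lemma 1.** Let $G$ be admissible, let $h:\mathbf R^p\to\mathbf R$ be convex and differentiable, and let $0\le\eta<1$. Put $G'=(1-\eta)G+h$. Let $b$ have a positive continuous density $\rho$, and define
$$\ell(b,w)=\log\frac{\rho(b)}{(1-\eta)^p\,\rho\big((1-\eta)b+\nabla h(w)\big)}.$$
Then, for every Borel set $E$,
$$\mathbb E\big[\mathbf 1\{w_G(b)\in E\}\,e^{-\ell(b,w_G(b))}\big]\le\Pr(w_{G'}(b)\in E).$$

**Proof.** Suppose first that $G$ is finite at only finitely many points. For such a point $w$, let $V(w)$ be the set of $b$ for which $w$ minimizes $G(u)-b^Tu$. Define $V'(w)$ in the same way for $G'$. In each family, the cells of distinct points overlap in null sets.

Let $b\in V(w)$ and $b'=(1-\eta)b+\nabla h(w)$. Then
$$G'(u)-b'^Tu=(1-\eta)\big[G(u)-b^Tu\big]+\big[h(u)-\nabla h(w)^Tu\big].$$
Both brackets are minimized at $u=w$. Hence $(1-\eta)V(w)+\nabla h(w)\subseteq V'(w)$, and an affine change of variables gives
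$$\int_{V(w)}e^{-\ell(b,w)}\rho(b)\,db\le\Pr(b\in V'(w)).$$
Multiplying by $f(w)$ and summing, we obtain for every bounded continuous $f\ge0$
$$\mathbb E\big[f(w_G(b))\,e^{-\ell(b,w_G(b))}\big]\le\mathbb E f(w_{G'}(b)). \tag{2}$$

For general $G$, choose points $w_1,w_2,\dots$ such that the pairs $(w_k,G(w_k))$ are dense in the graph of $G$ over its domain. Since $h$ is continuous, the same holds for $G'$, which is also admissible. Restrict both functions to the first $k$ points.

For each $b$, the restricted minimum values converge to the unrestricted ones. The restricted minimizers are therefore bounded. By lower semicontinuity, all their limit points are unrestricted minimizers, so they converge to $w_G(b)$ and $w_{G'}(b)$ for almost every $b$. Fatou's lemma on the left and bounded convergence on the right give (2) for $G$.

Finally, (2) compares two finite Borel measures on continuous functions, so it extends to indicators of Borel sets. ∎

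**Remark 2.** Moving the noise separately for each possible output is familiar from report-noisy-max and from [8]. Passing to a limit follows the successive approximation idea of [3]. The new step is the contraction by $1-\eta$. It frees a fraction of the ridge, which pays for the curvature of the removed record. It leaves a constraint unchanged, because $(1-\eta)\iota_C=\iota_C$, whereas it changes a penalty.

### 2.2. Privacy bounds

Assume $\Lambda\ge2c_2$, and write
$$\eta=\frac{c_2}{\Lambda},\qquad M=2c_1+c_2R+\frac{c_1c_2n}{\Lambda},\qquad F_D(w)=\sum_i\phi(z_i^Tw)+\frac\Lambda2\|w\|^2.$$
Since $\eta\le1/2$, we have $-\log(1-\eta)\le2\eta$.

Suppose $D'$ replaces the record $z$ of $D$ by $z'$. Then
$$h(w):=F_{D'}(w)-(1-\eta)F_D(w)=\eta\sum_i\phi(z_i^Tw)+\phi(z'^Tw)+\Big[\frac{c_2}{2}\|w\|^2-\phi(z^Tw)\Big] \tag{3}$$
is convex, and
$$\|\nabla h(w)\|\le c_2\|w\|+c_1(2+\eta n). \tag{4}$$

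We also use a random multiplier $\xi$ with density $\theta x^{\theta-1}$ on $(0,1)$, where $\theta>0$. Comparing densities gives, for every measurable $q\ge0$,
$$\mathbb E\,q((1-\eta)\xi)\le(1-\eta)^{-\theta}\,\mathbb E\,q(\xi)\le e^{2\theta\eta}\,\mathbb E\,q(\xi). \tag{5}$$

**Theorem 2.** Suppose Assumptions 1–3 hold, $\Lambda\ge2c_2$, and $b$ has density proportional to $e^{-\gamma\|b\|}$.

(i) If $P=\iota_C$, then (1) is $\epsilon$-DP with
$$\epsilon=\gamma\Big(2c_1+c_2R+\frac{c_1c_2n}{\Lambda}\Big)+\frac{2c_2p}{\Lambda}.$$

(ii) For general $P$, replace $P$ by $\xi P$ in (1), where $\xi$ is independent of $b$ and is not released. Then the same bound holds with $p+\theta$ in place of $p$.

**Proof.** The minimizer satisfies
$$\Lambda\|\hat w\|\le\|b\|+\Lambda R.$$
This is immediate in case (a). In case (b), the function $t\mapsto F_D(t\hat w)-tb^T\hat w$ attains its minimum over $[0,1]$ at $t=1$. Its derivative there is nonpositive, so $\Lambda\|\hat w\|^2\le(\|b\|+c_1n)\|\hat w\|$.

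Together with (4), this gives
$$\|(1-\eta)b+\nabla h(\hat w)\|\le(1-\eta)\|b\|+\eta(\|b\|+\Lambda R)+c_1(2+\eta n)=\|b\|+M.$$
Therefore $\ell(b,\hat w)\le\gamma M+2p\eta$.

For (i), apply Lemma 1 with $G=F_D+\iota_C$ and $G'=F_{D'}+\iota_C$.

For (ii), let $Q_D^x$ be the law of the output given $\xi=x$. Apply Lemma 1 with $G=F_D+xP$ and $G'=F_{D'}+(1-\eta)xP$. It gives
$$Q_D^x(E)\le e^{\gamma M+2p\eta}\,Q_{D'}^{(1-\eta)x}(E).$$
Integrating over $x$ and using (5) completes the proof. ∎

The terms $\gamma n/\Lambda$ and $p/\Lambda$ do not appear in the convex theory of [2, 3]. Both are needed here.

**Remark 3.** Take the logistic loss and put $\chi(t)=\phi(t)+\phi(-t)-2\phi(0)$. We have
$$\chi(1)>0.24,\qquad \tau/4\le\phi(0)-\phi(\tau)\le\tau/2\quad(0\le\tau\le1). \tag{6}$$
In the two examples below, $D$ contains the records $\pm e_1$, and $D'$ replaces both by $0$. The privacy loss between them is at most $2\epsilon$.

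For the first term, let $p=2$, $n\ge8(\Lambda+1)$ and $C=\{0,(1,\tau),(-1,\tau)\}$. Let the other records equal $e_2$. By (6), there is a positive $\tau\le8(\Lambda+1)/n$ with
$$(n-2)(\phi(0)-\phi(\tau))=\Lambda(1+\tau^2)/2+\chi(1).$$
Under $D$, the output is $0$ on the cone $|b_1|+\tau b_2\le0$. Under $D'$, it is $0$ on this cone translated by $-(\chi(1)/\tau)e_2$. The translation raises the norm of every point of the cone by at least $\chi(1)/(\sqrt2\tau)$. Hence $\epsilon\ge\gamma n/(100(\Lambda+1))$.

For the second term, let $p\ge2$ and $C=\{0\}\cup\{(\pm1,u):\|u\|=1\}$, and let the other records be $0$. The output is $0$ when $|b_1|+\|(b_2,\dots,b_p)\|$ is at most $\Lambda+\chi(1)$ under $D$, or at most $\Lambda$ under $D'$. As $\gamma\to0$, the ratio of these probabilities tends to $(1+\chi(1)/\Lambda)^p$.

With $\delta>0$ and a different noise law, the dimension disappears. Let $\zeta\sim N(0,I_p)$, and let $\omega=\mathbb E\max_{w\in C}\zeta^Tw$ be the Gaussian width of $C$.

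**Theorem 3.** Suppose Assumptions 1, 2 and 3(a) hold, $P=\iota_C$ and $\Lambda\ge2c_2$. Let $0<\delta<1$ and $T=\log(2/\delta)$. Take $b=\sigma\xi\zeta$, where $\xi$ is independent of $\zeta$ and $\theta=2T$. Then (1) is $(\epsilon,\delta)$-DP with
$$\epsilon=\frac{4c_2T}{\Lambda}+\epsilon_0,\qquad \epsilon_0=\frac{4\big(c_2\omega+M(1+\sqrt{2T})\big)}{\sigma}+\frac{8M^2}{\sigma^2}.$$

**Proof.** Fix $\xi=x\ge1/2$, and put $\sigma'=(1-\eta)x\sigma\ge\sigma/4$. Multiplying the objective by $1-\eta$ shows that the output on $D$ is $w_G(\sigma'\zeta)$, where $G=(1-\eta)F_D+\iota_C$. Since $G+h=F_{D'}+\iota_C$, Lemma 1 applies with no further contraction, and
$$\ell=\frac{\zeta^T\nabla h(\hat w)}{\sigma'}+\frac{\|\nabla h(\hat w)\|^2}{2\sigma'^2}.$$
By (4), $\|\nabla h(\hat w)\|\le M$.

As stressed in [5], $\hat w$ depends on $\zeta$, so we bound the first term uniformly over $C$. By (3),
$$\zeta^T\nabla h(\hat w)\le c_2\max_{w\in C}\zeta^Tw+c_1\Big(|\zeta^Tz|+|\zeta^Tz'|+\eta\sum_i|\zeta^Tz_i|\Big).$$
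The right side is $M$-Lipschitz in $\zeta$ and has mean at most $c_2\omega+M$. By Gaussian concentration, it exceeds its mean by more than $M\sqrt{2T}$ with probability at most $e^{-T}$. The conditional output laws therefore satisfy
$$Q_D^x(E)\le e^{\epsilon_0}Q_{D'}^{(1-\eta)x}(E)+\delta/2.$$
Integrate over $x$, use (5), and note that $\Pr(\xi<1/2)=2^{-2T}\le\delta/2$. ∎

### 2.3. Fixed nonconvex penalties

A nonconvex penalty makes the minimizer jump over an interval as $b$ varies. One record can move the end of that interval.

**Lemma 4.** Let $g:\mathbf R\to\mathbf R$. Suppose $g(t)-\mu t$ is minimized at two points $t_1<t_2$, and $g$ is differentiable at $t_2$. Put
$$I=\Big(\frac{\phi(t_2)-\phi(t_1)}{t_2-t_1},\ \phi'(t_2)\Big).$$

(i) If $\beta\ne\mu$, no minimizer of $g(t)-\beta t$ lies in $(t_1,t_2)$.

(ii) If $\beta\in\mu+I$, every minimizer of $g(t)+\phi(t)-\beta t$ lies in $(t_1,t_2)$.

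**Proof.** For (i), every point of $(t_1,t_2)$ is strictly worse than $t_2$ if $\beta>\mu$, and strictly worse than $t_1$ if $\beta<\mu$.

For (ii), the convex function $r(t)=\phi(t)-(\beta-\mu)t$ satisfies $r(t_1)>r(t_2)$ and $r'(t_2)>0$. So $r(t)>r(t_2)$ whenever $t\le t_1$ or $t>t_2$. Such points are strictly worse than $t_2$ for the objective $[g(t)-\mu t]+r(t)$. The point $t_2$ is not a minimizer either, because the derivative there is $r'(t_2)\ne0$. ∎

**Theorem 5.** Let $\phi$ satisfy Assumption 2 and be strictly convex. Let $P(w)=\sum_j\psi(w_j)$, where $\psi:\mathbf R\to[0,\infty)$ is even, lower semicontinuous and differentiable away from $0$. Suppose $g(t)=\psi(t)+\Lambda t^2/2$ is not convex. Then, for all $n,p\ge1$ and every positive noise density, (1) is not $\epsilon$-DP for any finite $\epsilon$.

**Proof.** Suppose $g(t)-\mu t$ had a unique minimizer for every $\mu$. That minimizer would be continuous in $\mu$ and would tend to $\pm\infty$ as $\mu\to\pm\infty$. Then $g$ would have a supporting line at every point and would be convex. So some $\mu$ has two minimizers $t_1<t_2$. By evenness, we may assume $t_2\ne0$.

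Let $D$ consist of zero records, and let $D'$ replace one of them by $e_1$. Both objectives separate over coordinates. The interval $I$ is nonempty by strict convexity. By Lemma 4, the event $\hat w_1\in(t_1,t_2)$ has probability zero under $D$ and positive probability under $D'$. ∎

If instead $g$ is strongly convex, the result of [3] applies. Thus SCAD and MCP become private only when the ridge removes their nonconvexity. For the $L_q$ penalties with $0\le q<1$, no ridge does so.

## 3. Applications

In this section, we apply the framework to logistic regression with $L_{1/2}$ and $L_0$ regularizers. For a constraint set $C$, define the excess empirical risk
$$\mathcal E=\frac1n\Big(\mathbb E\sum_i\phi(z_i^T\hat w)-\min_{w\in C}\sum_i\phi(z_i^Tw)\Big).$$

**Corollary 6.** Let $C$ be a nonempty closed subset of the unit ball, and let $0<\epsilon\le1$. The parameters of (1) can be chosen to give either of the following guarantees.

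(i) If $n\epsilon\ge p$, it is $\epsilon$-DP with $\mathcal E\le6\sqrt{p/(n\epsilon)}$.

(ii) If $\delta\le1/2$ and $T=\log(2/\delta)$, it is $(\epsilon,\delta)$-DP with
$$\mathcal E=O\Big(\sqrt{\frac{\omega\sqrt T}{n\epsilon}}+\frac{\omega^2+T}{n\epsilon}\Big).$$

**Proof.** Compare $\hat w$ with a minimizer of the loss over $C$. Since $\mathbb Eb=0$,
$$n\mathcal E\le\Lambda/2+\mathbb E\max_{w\in C}b^Tw.$$
Here $M=9/4+n/(4\Lambda)$.

For (i), the last expectation is at most $p/\gamma$. Take $\Lambda=\sqrt{pn/\epsilon}$ and $\gamma=\epsilon/(2M)$ in Theorem 2. Each of its two terms is at most $\epsilon/2$, and $n\mathcal E\le\Lambda+9p/(2\epsilon)$.

For (ii), the expectation is at most $\sigma\omega$. In Theorem 3, take $\Lambda=(n\omega\sqrt T/\epsilon)^{1/2}+3T/\epsilon$, and let $\sigma$ be a large constant times $(\omega+M\sqrt T)/\epsilon$. ∎

In fixed dimension, the exponential mechanism achieves a faster rate in $n$, but it requires a sampler over $C$. Corollary 6 uses one call to an exact optimizer.

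### 3.1. Logistic Regression with $L_{1/2}$ Regularizer

The set $C=\{w:\sum_j|w_j|^{1/2}\le1\}$ lies in the $L_1$ ball, so $\omega\le\sqrt{2\log(2p)}$. By Corollary 6, the constrained estimator is private with error depending only logarithmically on $p$ and $1/\delta$. The penalized estimator behaves very differently.

**Theorem 7.** Let $P(w)=\lambda\sum_j|w_j|^{1/2}$ with $\max(1,\Lambda)\le\lambda\le n/6$. Let $b$ have a density, and let $\rho_1$ be the density of $b_1$. If (1) is $(\epsilon,\delta)$-DP for some finite $\epsilon$, then
$$\delta\ge c\inf_{[-1,0]}\rho_1,$$
where $c>0$ is an absolute constant.

**Proof.** Consider the data set with $k$ records $e_1$ and all other records zero. Its first coordinate minimizes $g_k(t)-b_1t$, where
$$g_k(t)=k(\phi(t)-\phi(0))+\lambda|t|^{1/2}+\Lambda t^2/2.$$
Put $\mu_k=\min_{t>0}g_k(t)/t$. Then $\mu_0>0$ and $\mu_k\ge\mu_{k-1}-1/2$. Also $\mu_k\le g_k(1)\le0$ for $k\ge4\lambda$, because $\phi(0)-\phi(1)>3/8$.

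Take the first $k$ with $\mu_k\le0$. Then $1\le k\le5\lambda<n$ and $\mu_k\in[-1/2,0]$. For $t<0$, we have $g_k(t)\ge|t|/2\ge\mu_kt$. Hence $g_k(t)-\mu_kt$ is minimized at $t_1=0$ and at some $t_2>0$.

Since $g_k(t_2)\le0$,
$$\lambda\sqrt{t_2}\le k\min(t_2/2,\log2).$$
This gives $0.16\le t_2\le13$, so the interval $I$ of Lemma 4 has length at least an absolute constant $c$. Moreover, $\mu_k+I\subset[-1,0]$.

By Lemma 4, the event $\hat w_1\in(0,t_2)$ has probability zero with $k$ records $e_1$. With $k+1$ such records, it has probability at least $c\inf_{[-1,0]}\rho_1$. ∎

For Gaussian noise of scale $\sigma\ge1$, Theorem 7 forces $\sigma$ to be at least of order $1/\delta$. When $\delta\le1/n$, such noise is of the order of the largest possible gradient of the whole loss.

Theorem 2(ii) removes this obstruction. Replacing $\lambda$ by $\xi\lambda$ makes the unconstrained $L_{1/2}$ estimator $\epsilon$-DP with
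$$\epsilon=\gamma\Big(2+\frac{n}{2\Lambda}\Big)+\frac{p+\theta}{2\Lambda}.$$
For fixed $p$ and $\epsilon$, we may take $\Lambda$, $1/\gamma$ and $\theta$ of order $\sqrt n$. The mean relative change in $\lambda$ is then $1/(\theta+1)=O(n^{-1/2})$.

### 3.2. Logistic Regression with $L_0$ Regularizer

Best subset selection uses $C=\{w:\|w\|_0\le s,\ \|w\|\le R\}$, which has $\omega=O(R\sqrt{s\log(ep/s)})$. Theorems 2 and 3 apply to it.

The three-point set in Remark 3 was tailored to $n$ and $\Lambda$, so one might expect this fixed set to need much less noise. The next theorem shows that the data can imitate the bad geometry.

**Theorem 8.** Let $b$ have density proportional to $e^{-\gamma\|b\|}$, and put $A=1+\Lambda+1/\gamma$. For every integer $m\ge1$ there are $p$, $s$, $R\ge1$ and $c>0$, depending only on $m$, with the following property. If best subset logistic regression (1) is $\epsilon$-DP on $n\ge A/c$ records, then
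$$\epsilon\ge c\,\gamma\,(n/A)^{1-2^{-m}}.$$

**Proof.** We construct a chain of competitors to one sparse vector. Noise that defeats one competitor strengthens the next, which then takes much more noise to defeat. Below, $c$ and $K$ denote small and large constants depending only on $m$.

*Step 1: geometry.* Let $d=2m$. In $\mathbf R^d$, put $a_0=0$ and
$$a_j=\frac{e_{2j-1}-e_{2j}}{\sqrt2},\qquad f_j=\frac{e_{2j-1}+e_{2j}}{\sqrt2}\qquad(1\le j\le m).$$
For small $\tau_1,\dots,\tau_m\ge0$, define $2m+1$ distinct points $u_k$ by
$$u_0=0,\qquad u_{j\pm}=\pm f_j+\tau_ja_j-a_{j-1}.$$
Their supports do not depend on $\tau$.

Let $N=(2m+1)d$. For each index $k$, fix $N+\|u_k\|_0$ vectors $g_{k,r}\in\mathbf R^d$ such that:

- any $d$ of them are linearly independent;
- at $\tau=0$, none is orthogonal to $u_{k'}-u_k$ for any $k'\ne k$.

A generic choice has both properties, and the second persists for small $\tau$.

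Write $w=(t,u,v)$, where $t\in\mathbf R$, $u\in\mathbf R^d$, and $v$ is indexed by the pairs $(k,r)$. This defines $p$. Set $s=p-d-N$ and
$$\Phi(u)=\big(1,\ u,\ (g_{k,r}^T(u-u_k))_{k,r}\big).$$
The vector $\Phi(u_k)$ has exactly $d+N$ zeros. Let $S_k$ be its support, which has size $s$ and does not depend on $\tau$. Any other $\Phi(u)$ has at most $d+(2m+1)(d-1)<d+N$ zeros. Thus the $\Phi(u_k)$ are the only $s$-sparse points in the range of $\Phi$. Choose $R\ge1+\max_k\|\Phi(u_k)\|$ for all small $\tau$.

The affine map
$$H(w)=\big(t-1,\ (v_{k,r}-g_{k,r}^T(u-tu_k))_{k,r}\big)$$
vanishes exactly on the range of $\Phi$. For all small $\tau$ and all $w\in C$,
$$\|H(w)\|\ge\begin{cases}c\,\|w-\Phi(u_k)\|&\text{if } w \text{ is supported on } S_k,\\ c&\text{if } w \text{ is supported on any other set of size } s.\end{cases} \tag{7}$$
For the first case, the linear part of $H$ is injective on $\mathbf R^{S_k}$. Indeed, a kernel vector has $t=0$ and $g_{k,r}^Tu=v_{k,r}=0$ for all $r$, so $u=0$ and $v=0$. The second case follows from compactness. Both bounds are uniform near $\tau=0$ by continuity.

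*Step 2: data.* Take $\lfloor n/(4p)\rfloor$ copies of the following group of at most $2p$ records:

- two records $(\log2,0,0)$ and one record $(-\log2,0,0)$;
- for each $(k,r)$, two records representing the linear forms $\pm c\,H_{k,r}$, with $c$ small enough for Assumption 1.

The function $2\phi(x)+\phi(-x)$ is minimized at $\log2$, and $\phi(x)+\phi(-x)$ is minimized at $0$. Let $W$ be the total loss of these records minus its minimum. Then $W$ vanishes on the range of $\Phi$. Since $\phi''$ is bounded below by a positive constant on bounded sets,
$$W(w)\ge cn\|H(w)\|^2\qquad(w\in C). \tag{8}$$

Let $0<\alpha\le0.04$ be a small constant. Define
$$\nu_0=\lceil A/\alpha^2\rceil,\qquad \nu_j=\big\lceil\alpha\sqrt{n\nu_{j-1}}\,\big\rceil.$$
We choose $\alpha$ after the other constants, and then take $n/A$ large. In that limit, $\nu_{j-1}/\nu_j\to0$ and $\nu_m/n\to0$. Moreover,
$$A\le\alpha^2\nu_{j-1},\qquad \nu_j^2/n\le4\alpha^2\nu_{j-1},\qquad \nu_m\ge\alpha^2n(\nu_0/n)^{2^{-m}}. \tag{9}$$

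Add $\nu_j$ records $(0,a_j,0)$ for each $1\le j\le m$, and fill the remaining places with zero records. Call this data set $D'$. Form $D$ by replacing $2\nu_0$ zero records with $\nu_0$ copies each of $(0,\pm f_1,0)$. Up to constants, the losses are $W+U'$ for $D'$ and $W+U$ for $D$, where
$$U'(u)=\sum_{j=1}^m\nu_j\big(\phi(a_j^Tu)-\phi(0)\big),\qquad U(u)=U'(u)+\nu_0\,\chi(f_1^Tu).$$

Let $\kappa=\phi(-1)-\phi(0)\in(0.6,0.7)$. Choose $\tau_j>0$ by
$$\nu_1(\phi(0)-\phi(\tau_1))=\nu_0/5,\qquad \nu_j(\phi(0)-\phi(\tau_j))=(\kappa-\alpha)\nu_{j-1}\quad(j\ge2).$$
By (6), $\tau_j\le4\nu_{j-1}/\nu_j$, so $\tau$ is small as required. These choices give
$$U'(u_{1\pm})=-\nu_0/5,\qquad U'(u_{j\pm})=\alpha\nu_{j-1}\ \ (j\ge2),\qquad U(u_{j\pm})\ge\alpha\nu_{j-1}\ \ (j\ge1). \tag{10}$$

*Step 3: the output on $D$ is usually near $w^0=\Phi(0)$.* With probability at least $1/2$, we have $\|b\|\le2p/\gamma$. On this event, the ridge and noise terms are bounded by $KA$ and are $KA$-Lipschitz on the ball. The objective at $w^0$ is thus at most $KA$.

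On a support other than the $S_k$, (7) and (8) show that the objective is at least $cn-K\nu_m-KA$. This exceeds its value at $w^0$.

On $S_{j\pm}$, only the blocks $j$ and $j-1$ of $u$ can be nonzero, so $U$ is $4\nu_j$-Lipschitz there. Put $x=\|w-\Phi(u_{j\pm})\|$. By (7)–(10), the objective at $w$ exceeds that at $w^0$ by at least
$$cnx^2-4\nu_jx+\alpha\nu_{j-1}-KA\ \ge\ (\alpha-K\alpha^2)\nu_{j-1}>0.$$

Hence $\hat w$ is supported on $S_0$, where $u=0$. Comparison with $w^0$ gives $cn\|\hat w-w^0\|^2\le KA\|\hat w-w^0\|$. So, for a constant $K_0$, the event
$$E=\{w:\ \operatorname{supp}w\subseteq S_0,\ \|w-w^0\|\le K_0A/n\}$$
has probability at least $1/2$ under $D$.

*Step 4: on $D'$, the event $E$ requires large noise.* Suppose $\hat w\in E$. Then $\hat w$ is interior to the ball, so it is stationary in the coordinates $S_0$. Since $\nabla W(w^0)=0$ and $\nabla W$ is $n$-Lipschitz,
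$$\|b_{S_0}\|\le\|\nabla W(\hat w)\|+\Lambda R\le KA.$$
Thus the objective at $\hat w$ is at least $-KA$, and $|b^Tw^0|\le KA$.

Write $b^T\Phi(u)=b^Tw^0+\tilde b^Tu$, where $\|\tilde b\|\le K\|b\|$. Put $\beta_j=-\tilde b^Ta_j$, so that $\beta_0=0$. Compare $\hat w$ with $\Phi(u_{j+})$ and $\Phi(u_{j-})$, and average the two inequalities. The terms in $f_j$ cancel, leaving
$$\tau_j\beta_j\ge\beta_{j-1}-U'(u_{j+})-KA.$$

We claim that $\beta_j\ge32^{-j}\nu_j$ when $\alpha$ is small. For $j=1$, (9) and (10) show that the right side is at least $\nu_0/8$. For $j\ge2$, the induction hypothesis shows that it is at least
$$\big(32^{-(j-1)}-\alpha-K\alpha^2\big)\nu_{j-1}\ge32^{-(j-1)}\nu_{j-1}/8.$$
In both cases, $\tau_j\le4\nu_{j-1}/\nu_j$ proves the claim. Therefore $\|b\|\ge c\nu_m$.

*Step 5: conclusion.* Since $\mathbb Ee^{\gamma\|b\|/2}=2^p$, the probability of $E$ under $D'$ is at most $2^pe^{-c\gamma\nu_m}$. The data sets differ in $2\nu_0$ records, so
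$$\tfrac12\le e^{2\nu_0\epsilon}\,2^pe^{-c\gamma\nu_m}.$$
As $n/A\to\infty$, we have $\gamma\nu_m\ge\nu_m/A\to\infty$. Hence $\epsilon\ge c\gamma\nu_m/\nu_0$ for large $n/A$, and (9) completes the proof. ∎

Fix $\epsilon$. Since $\gamma\ge1/A$, Theorem 8 implies
$$A=\Omega(n^{r_m}),\qquad r_m=\frac{1-2^{-m}}{2-2^{-m}},$$
and $r_m\to1/2$ as $m\to\infty$.

This also limits accuracy. For $A\ge4$, take $k=\min(n,\lfloor A/4\rfloor)$ records $e_1$, with the rest zero. With probability depending only on $p$, we have $b_1\le-1/\gamma$. On that event, any $w$ with $w_1\ge1/2$ is improved by setting $w_1=0$, because $\Lambda/4+1/\gamma>k/2$. Comparison with $e_1$ then gives $\mathcal E=\Omega(n^{r_m-1})$. So no tuning of $\Lambda$ and $\gamma$ gives best subset selection a better power of $n$ than $n^{-1/2}$ for all $p$, $s$ and $R$.

**Remark 4.** The repeated square roots in this construction resemble Sturm's examples of weak Hölder error bounds for linear matrix inequalities [13].

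## 4. Conclusions

We have studied whether one linear perturbation protects a nonconvex sparse classifier. It does when sparsity is a constraint, because a constraint is unchanged when the objective is rescaled. It does not when sparsity is a fixed $L_q$ penalty with $q<1$, because one record can make an impossible output possible. A slightly random tuning parameter removes this difference.

Nonconvexity has a cost in both forms: our bounds use noise and ridge of order $\sqrt n$. For pure privacy under best subset selection, that exponent is optimal.

Several questions remain. Theorem 8 does not determine the exponent for each fixed pair $(p,s)$, and we have no matching lower bound for Theorem 3. Our guarantees also require exact global minimization, which is hard in general. It is open whether a polynomial-time local solver can keep them while drawing its noise only once.
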